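# Randomized p-values with power monotone in the sample size for composite null hypotheses on categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of an exact test for discrete data can fall when an observation is added. We ask for which composite null hypotheses randomization can remove this defect, and at what cost. The observations are i.i.d. with finitely many categories. We call p-values monotone if power is non-decreasing in the sample size at every level and every alternative.

For every closed null hypothesis that is semialgebraic, or more generally definable in an o-minimal structure, we construct p-values that are valid and monotone for all sample sizes. For any given level and power they need, uniformly over the alternative, at most a constant multiple of the smallest possible sample size. They also attain the asymptotic power envelope at all interior parameter values near which the null hypothesis is one side of a $C^2$ hypersurface.

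For arbitrary closed null hypotheses we give a necessary and sufficient condition for constant cost, and we show that the cost never exceeds an iterated logarithm. In the trinomial model, this worst case occurs for a hypothesis with Lipschitz boundary. If the boundary normal has modulus of continuity $\log^{-\gamma}(1/r)$, then monotonicity and efficiency are always compatible if and only if $\gamma>1$.

**Keywords:** Composite null hypothesis; exact test; iterated logarithm; randomized p-value; sample size planning.

## 1 INTRODUCTION

Sample size planning presupposes that more observations do not lower the power. For discrete data this is often false. If a uniformly most powerful (UMP) randomized test exists, it repairs the defect, because ignoring the last observation gives a competing test. The same argument applies to UMP unbiased tests. It says nothing about the many problems that have no such optimal test, including non-inferiority for a risk difference, order restrictions and latent class models. We study what randomization can achieve in these problems.

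### 1.1 Related work

The saw-toothed power of exact tests is described by Chernick and Liu (2002). Finner and Strassburger (2001a,b) showed that even optimal randomized tests can fail to gain from an additional observation. Cha et al. (2026) study a related effect of the number of Monte Carlo permutations.

Our starting point is the paper of Ochieng, Hoang and Dickhaus (2023). Building on Hoang and Dickhaus (2022), they propose a two-stage randomized p-value for one-sided hypotheses in one-parameter discrete models. One of their aims is power that increases with the sample size, and their evidence is a computed power curve at one level. Proposition 4.1 shows that their p-value does not have this property at all levels.

A test that never withdraws a rejection has monotone power. Such sequential tests pay an iterated logarithm in sample size even in the simplest problems (Farrell, 1964; Robbins, 1970). In classification, a question of Viering et al. (2019) was followed by general ways of making learning curves monotone (Pestov, 2022; Bousquet et al., 2022). We know of no corresponding theory for tests, where the level must be kept exactly.

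### 1.2 Main contributions

Let $\delta$ be the Hellinger distance from an alternative to the null hypothesis $H$. Every valid test needs at least order $\delta^{-2}$ observations to detect that alternative. Table 1 shows what remains attainable under monotonicity.

**Table 1.** Results for valid monotone p-values and closed $H$ in multinomial models. The terms are defined in Section 2.

| Null hypothesis | Result | Reference |
|---|---|---|
| Definable | Sample size $O(\delta^{-2})$, and efficiency at interior one-sided $C^2$ boundary points | Corollary 3.6 |
| $\gamma$-smooth domain in the open simplex, $\gamma>0$ | Sample size $O(\delta^{-2})$ | Theorem 3.4 |
| With a $\gamma$-smooth chart | Efficiency is always attainable if $\gamma>1$, but not always if $\gamma\le1$ | Theorems 3.5, 4.2 |
| Arbitrary | Sample size $O(\delta^{-2}\log\log(1/\delta))$, which is sharp for some Lipschitz boundary | Theorems 3.3, 4.2 |

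The main device is a test whose acceptance probability is exactly $\frac14\prod_j(1-f_j^2)$, where $f_j$ is the mean of a bounded *signed* statistic. Its power is monotone, like that of a sequential test. Under the null hypothesis, however, it accumulates only the squared means $f_j^2$, and cancellation can make these summable.

Realizing a function of unknown means exactly as a probability is the theme of Bernoulli factories (Keane and O'Brien, 1994). Summing squared deviations over scales is familiar from Jones (1990).

### 1.3 Overview of the rest of the material

Section 2 fixes the notation. Section 3 contains the constructions and the positive results. Section 4 proves the impossibility results, and Section 5 draws a consequence for multiple testing. Section 6 discusses limitations.

## 2 GENERAL PRELIMINARIES

Let $X_1,X_2,\dots$ be i.i.d. with values in $\{1,\dots,d\}$. Their probability vector $\theta$ lies in the closed simplex $\Theta$, whose relative interior is $\Theta^\circ$. We write $\hat\theta_n$ for the vector of relative frequencies. The null hypothesis $H$ is a nonempty, closed, proper subset of $\Theta$, and $K=\Theta\setminus H$.

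A randomized p-value $P_n$ is a $[0,1]$-valued function of $X_1,\dots,X_n$ and an independent uniform variable. One uniform variable supplies countably many independent ones. Our constructions split the sample into blocks. After a random reordering of the sample, they depend on the data only through the counts.

For $0<t<1$ put $F_n(t,\theta)=\mathbb P_\theta(P_n\le t)$, which is a polynomial in $\theta$. We call the sequence $(P_n)$

- *valid* if $F_n(t,\theta)\le t$ for all $n$, all $t$ and all $\theta\in H$;
- *monotone* if $F_n(t,\theta)$ is non-decreasing in $n$ for all $t$ and all $\theta\in K$;
- *totally monotone* if the same holds for all $\theta\in\Theta$.

By continuity, monotonicity extends to the closure $\overline K$.

**Sample size.** Let $h(\theta,\eta)=|\sqrt\theta-\sqrt\eta|$, with coordinatewise roots, and let $\delta(\theta)=\min_{\eta\in H}h(\theta,\eta)$. We use the standard inequalities
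$$|F_n(t,\theta)-F_n(t,\eta)|\le\sqrt n\,h(\theta,\eta),\qquad \mathbb E_\theta h(\hat\theta_n,\theta)^2\le d/n. \tag{1}$$
For $t<\pi<1$, let $N(\theta;t,\pi)$ be the smallest $n$ such that $F_m(t,\theta)\ge\pi$ for all $m\ge n$. By (1), every valid sequence has $N\ge(\pi-t)^2\delta(\theta)^{-2}$, even if it is designed for this particular $\theta$. We therefore call $(P_n)$ *rate-optimal* if
$$\sup_{\theta\in K}\delta(\theta)^2N(\theta;t,\pi)<\infty\quad\text{for all }0<t<\pi<1.$$

**Efficiency.** Put $\omega_\gamma(r)=\log^{-\gamma}(e+1/r)$. A $C^1$ function $g$ is *$\gamma$-smooth* if its gradient has modulus of continuity $O(\omega_\gamma)$ on compact sets. Every $C^2$ function is $\gamma$-smooth for all $\gamma$.

Let $\dot g_i(\theta)$ be the derivative of $g$ along the vector from $\theta$ to the $i$-th vertex of $\Theta$. Then $\sum_i\theta_i\dot g_i=0$, and we put $s(\theta)^2=\sum_i\theta_i\dot g_i(\theta)^2$. A *$\gamma$-smooth chart* of $H$ consists of an open set $R\subset\Theta^\circ$ and a $\gamma$-smooth $g$ on $R$ with $s>0$ and $H\cap R=\{g\le0\}$.

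We call $(P_n)$ *efficient* on the chart if
$$F_n(t,\theta+v/\sqrt n)\longrightarrow\Phi\big(\Phi^{-1}(t)+\dot g(\theta)\cdot v/s(\theta)\big) \tag{2}$$
for all $t$, all $\theta\in R$ with $g(\theta)=0$, and all $v$ with $\sum_iv_i=0$ and $\dot g(\theta)\cdot v>0$. The right-hand side is the usual asymptotic power envelope.

**Definable sets.** We call a set *definable* if it is definable in an o-minimal expansion of the real field. This covers all sets described by finitely many polynomial inequalities, logical operations and real quantifiers. Exponentials and logarithms may be used as well (Wilkie, 1996). We need one fact: in a definable family of subsets of $\mathbb R$, the number of connected components is bounded (van den Dries, 1998, Chapter 3).

**Normal approximation.** Let $\xi_1,\xi_2,\dots$ be i.i.d. centred vectors in $\mathbb R^d$, and let $G$ be centred normal with the same covariance. Every 1-Lipschitz function $\Psi$ satisfies
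$$\Big|\mathbb E\Psi\Big(n^{-1/2}\sum_{l\le n}\xi_l\Big)-\mathbb E\Psi(G)\Big|\le C_d\big(n^{-1/2}\mathbb E|\xi_1|^3\big)^{1/3}. \tag{3}$$
Indeed, Gaussian smoothing at width $\epsilon$ changes $\Psi$ by $O(\epsilon)$ and gives third derivatives $O(\epsilon^{-2})$. Lindeberg's replacement argument then bounds the error by $O(\epsilon+\epsilon^{-2}n^{-1/2}\mathbb E|\xi_1|^3)$, and one optimizes over $\epsilon$.

## 3 RANDOMIZATION PROCEDURES

### 3.1 Introduction

We use two procedures. The first turns signed statistics into totally monotone p-values, at the cost of a constant factor in sample size. The second removes summable violations of validity and monotonicity at no first-order cost.

### 3.2 Randomization by unbiased squares

**Lemma 3.1.** *For $j\ge0$, let $Z_j\in[-1,1]$ be a statistic of $\nu_j$ observations, where $\nu_{j+1}\ge2\nu_j$. Put $f_j(\theta)=\mathbb E_\theta Z_j$. Suppose that, for some $a>0$,*

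1. *$\sum_jf_j(\theta)^2\le a/2$ for all $\theta\in H$;*
2. *every $\theta\in K$ has an index $j(\theta)$ with $f_{j(\theta)}(\theta)^2\ge a$.*

*Then there are valid, totally monotone p-values with $N(\theta;t,\pi)\le C(a,t,\pi)\,\nu_{j(\theta)}$.*

*Proof.* 1.) Fix $J$. For each $j\le J$, compute $M=(J-j+1)^2+1$ copies $Z_j^{(1)},\dots,Z_j^{(M)}$ of $Z_j$, using disjoint blocks throughout. This takes at most
$$\nu_J\sum_{l\ge0}\big((l+1)^2+1\big)2^{-l}=14\nu_J$$
observations. The U-statistics
$$V_j=\frac{\big(\sum_lZ_j^{(l)}\big)^2-\sum_l\big(Z_j^{(l)}\big)^2}{M(M-1)}$$
are independent, have means $f_j^2$, and satisfy $-(J-j+1)^{-2}\le V_j\le1$.

Since $\prod_{l\ge1}(1+l^{-2})<4$, the number $\frac14\prod_{j\le J}(1-V_j)$ always lies in $[0,1]$. Accept $H$ with this probability. The resulting power is
$$1-\tfrac14\prod_{j\le J}\big(1-f_j(\theta)^2\big).$$
With $n$ observations, use the largest $J$ such that $14\nu_J\le n$, and accept if there is none.

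The power of this test is non-decreasing in $n$ for every $\theta$. On $H$ it is at most $a_0=3/4+a/8$. At $\theta\in K$ it is at least $a_1=3/4+a/4$ once $n\ge14\nu_{j(\theta)}$.

2.) For $i\ge1$ choose $M_i$ with $\exp(-M_i(a_1-a_0)^2/2)\le2^{-i}$. Apply the test independently to $M_i$ blocks of size $\lfloor n2^{-i}/M_i\rfloor$, again with all blocks disjoint. Let $B_i$ be the event that more than $M_i(a_0+a_1)/2$ of these tests reject.

The $B_i$ are independent, and their probabilities are non-decreasing in $n$. By Hoeffding's inequality, $\mathbb P_\theta(B_i)\le2^{-i}$ on $H$. Likewise, $\mathbb P_\theta(B_i)\ge1-2^{-i}$ if $\theta\in K$ and $n\ge14\cdot2^iM_i\nu_{j(\theta)}$.

Let $P_n$ be the smallest $2^{1-i}$ for which $B_i$ occurs, and let $P_n=1$ if no $B_i$ occurs. Then
$$F_n(t,\theta)=1-\prod_{i:\,2^{1-i}\le t}\big(1-\mathbb P_\theta(B_i)\big).$$
This is non-decreasing in $n$, and on $H$ it is at most $\sum_{i:\,2^{1-i}\le t}2^{-i}\le t$. The bound on $N$ follows by choosing $i$ with $2^{1-i}\le t$ and $1-2^{-i}\ge\pi$. ∎

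### 3.3 A second stage of randomization

**Lemma 3.2.** *Let $\tilde P_j$ be $[0,1]$-valued randomized statistics, and let $(\epsilon_j)$ be positive, non-increasing and summable. For $\theta\in K$, let $G_j(t,\theta)\ge t/2$ be non-decreasing in $j$. Suppose that, for $\epsilon_j\le t<1$,*
$$\mathbb P_\theta(\tilde P_j\le t)\le t+\epsilon_j\ \text{ on }H,\qquad |\mathbb P_\theta(\tilde P_j\le t)-G_j(t,\theta)|\le\epsilon_j\ \text{ on }K. \tag{4}$$
*Put $E_j=2\sum_{i\ge j}(\epsilon_i+\epsilon_{i+1})$, and let $\tilde U$ be an independent uniform variable. Then*
$$P_j^*=\min\{1,\max(\tilde P_j,E_j/\tilde U)\}$$
*is valid, and it is stochastically non-increasing in $j$ under every $\theta\in K$.*

*Proof.* For $t<1$ we have $\mathbb P_\theta(P_j^*\le t)=(1-E_j/t)_+\,\mathbb P_\theta(\tilde P_j\le t)$. Only $t>E_j$ needs consideration. On $H$, this probability is at most $t+\epsilon_j-E_j\le t$.

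On $K$, the relative error in (4) is at most $2\epsilon_j/t$. Since $E_{j+1}+2\epsilon_{j+1}=E_j-2\epsilon_j$,
$$\mathbb P_\theta(P_{j+1}^*\le t)\ge\Big(1-\frac{E_{j+1}+2\epsilon_{j+1}}t\Big)G_{j+1}\ge\Big(1-\frac{E_j-2\epsilon_j}t\Big)G_j\ge\mathbb P_\theta(P_j^*\le t).\qquad∎$$

### 3.4 Properties of the proposed p-values

We first bound the cost of monotonicity in general and characterize when it is constant.

**Theorem 3.3 (Arbitrary null hypotheses).** *For every closed $H$ there are valid, totally monotone p-values with*
$$N(\theta;t,\pi)\le C(d,t,\pi)\,\delta(\theta)^{-2}\log\log\big(30/\delta(\theta)\big),\qquad\theta\in K. \tag{5}$$
*Moreover, the following statements are equivalent.*

*(a) There are valid, monotone, rate-optimal p-values.*

*(b) There are positive integers $A,q$ and statistics $Y_j\in[-1,1]$ of $A4^j$ observations, $j\ge0$, such that*
$$\sup_{\theta\in H}\sum_j|\mathbb E_\theta Y_j|^q<\infty,$$
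*and such that every $\theta\in K$ has an index $j$ with $A^{-1}\le2^j\delta(\theta)\le A$ and $|\mathbb E_\theta Y_j|\ge A^{-1}$.*

*(c) There are valid, totally monotone, rate-optimal p-values.*

*Proof.* 1.) *The bound (5).* By (1), the event $\{2^j\delta(\hat\theta_{4^j})\ge2\sqrt d\}$ has probability at most $1/4$ on $H$. It has probability at least $3/4$ if $2^j\delta(\theta)\ge4\sqrt d$.

Let $Z_j$ indicate that this event occurs in a majority of $\lceil24\log(j+2)\rceil$ independent repetitions. Both error probabilities are then at most $(j+2)^{-3}$. Lemma 3.1 with $a=1/4$ gives (5).

2.) *(b) implies (c).* Let $V$ be the supremum in (b). Let $Z_j$ be the product of $q$ independent copies of $Y_j$ and an independent indicator
$$\mathbf 1\{2^j\delta(\hat\theta_{B4^j})\ge1/(2A)\}.$$
Put $\epsilon=4A^2d/B$. By (1), this indicator has mean at most $\epsilon$ on $H$, and mean at least $1-\epsilon$ if $2^j\delta(\theta)\ge1/A$.

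Take $a=A^{-2q}/4$, and choose the integer $B$ so large that $\epsilon\le1/2$ and $\epsilon^2V\le a/2$. Lemma 3.1 applies with $\nu_j=(qA+B)4^j$ and gives (c). Clearly (c) implies (a).

3.) *(a) implies (b).* Let $\varphi_j$ be the conditional probability of $\{P_{4^j}\le1/4\}$ given the data, and put $\varphi_j=0$ for $j<0$. Write $b_j(\theta)=\mathbb E_\theta\varphi_j$. There is a $C\ge2$ such that $b_j(\theta)\ge3/4$ whenever $2^j\delta(\theta)\ge C$. Choose an integer $\kappa$ with $2^\kappa\ge16C$, and define
$$Y_j=(\varphi_j-\varphi_{j-\kappa})\,\mathbf 1\{2^jh(\hat\theta'_{4^j},\overline K)\le2\sqrt d\},$$
where $\hat\theta'$ comes from a fresh block.

For $\theta\in K$, take $j$ with $C\le2^j\delta(\theta)<2C$. By validity and (1), $b_{j-\kappa}(\theta)\le3/8$. The indicator has mean at least $3/4$. Hence $\mathbb E_\theta Y_j\ge9/32$.

For $\theta\in H$, let $\eta$ be a nearest point of $\overline K$, at Hellinger distance $\rho$. Since $b_j(\eta)$ is non-decreasing, $\sum_j|b_j(\eta)-b_{j-\kappa}(\eta)|\le\kappa$. By (1), the indices with $2^j\rho\le4\sqrt d$ therefore contribute at most $\kappa+16\sqrt d$ to $\sum_j|\mathbb E_\theta Y_j|$.

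For every other index, the indicator vanishes unless $h(\hat\theta',\theta)\ge\rho/2$. This has probability at most $4d/(2^j\rho)^2$, and these bounds sum to at most $1/3$. Thus (b) holds with $q=1$. ∎

Condition (b) holds for the hypotheses ordinarily met in practice.

**Theorem 3.4 (Constant cost).** *Valid, totally monotone, rate-optimal p-values exist in each of the following cases.*

*(i) $H$ is closed and definable.*

*(ii) $H=\{g\le0\}\subset\Theta^\circ$, where $g$ is $\gamma$-smooth on $\Theta$ for some $\gamma>0$, and $s>0$ on $\{g=0\}$.*

*Proof.* We verify condition (b). Steps 1 to 3 treat case (i).

1.) Put $c=16\sqrt d$ and $\psi(x)=\min(1,x/c)$ for $x\ge0$. Define
$$\tau_j=\psi\big(2^j\delta(\hat\theta_{4^j})\big),\qquad Y_0=0,\qquad Y_j=\tau_j-\tau_{j-1}\quad(j\ge1).$$
By (1), $|\mathbb E_\theta\tau_j-\psi(2^j\delta(\theta))|\le1/16$. For $\theta\in K$, the index with $c/2<2^j\delta(\theta)\le c$ thus satisfies $\mathbb E_\theta Y_j\ge1/8$. It remains to bound the total variation of $j\mapsto\mathbb E_\theta\tau_j$, uniformly in $\theta$.

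2.) Fix $\theta$ and write $n=4^j$, $r=2^{-j}$, $S=\{\sqrt\eta:\eta\in H\}$ and $W=\sqrt n\big(\sqrt{\hat\theta_n}-\sqrt\theta\big)$. Then $\tau_j=\Psi_r(W)$, where the function
$$\Psi_r(w)=\psi\big(r^{-1}\operatorname{dist}(\sqrt\theta+rw,S)\big)$$
is 1-Lipschitz.

Call the coordinate $i$ *active* if $n\theta_i\ge1$. An inactive coordinate satisfies $\mathbb E|W_i|\le2\sqrt{n\theta_i}$. For an active coordinate,
$$W_i=\frac{\sqrt n(\hat\theta_{n,i}-\theta_i)}{2\sqrt{\theta_i}}-\frac{W_i^2}{2\sqrt{n\theta_i}},\qquad\mathbb EW_i^2\le1.$$
Let $\xi_l$ have active coordinates $(\mathbf 1\{X_l=i\}-\theta_i)/(2\sqrt{\theta_i})$ and all other coordinates zero. Then $\mathbb E|\xi_1|^3\le C_d\sum_{i\text{ active}}\theta_i^{-1/2}$. If $G^{(j)}$ is the corresponding normal vector, (3) yields
$$|\mathbb E_\theta\tau_j-\mathbb E\Psi_r(G^{(j)})|\le C_d\sum_{i:\,\theta_i>0}\min\{4^j\theta_i,(4^j\theta_i)^{-1}\}^{1/6}.$$
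For each $i$, summation over $j$ gives two geometric series. The sum of all these errors is therefore bounded by a constant depending only on $d$.

3.) The active set grows with $j$. The indices thus form at most $d+1$ runs, on each of which $G^{(j)}$ has the law of one fixed vector $G$. On such a run,
$$\mathbb E\Psi_r(G)=\frac1c\int_0^c\mathbb P\big(\operatorname{dist}(\sqrt\theta+rG,S)>ur\big)\,du.$$
The sets $\{r>0:\operatorname{dist}(x+rw,S)>ur\}$, indexed by $(x,w,u)$, form a definable family. They have at most $L$ components for some finite $L$.

For fixed $G$ and $u$, the indicator of the event in the integrand therefore has total variation at most $2L$ as a function of $r$. Averaging preserves this bound. Each passage between runs adds at most one. Hence (b) holds with $q=1$.

4.) In case (ii), rescale $g$ to be 1-Lipschitz. By compactness, and because $s>0$ on $\{g=0\}$, the positive part $g_+$ is comparable to the Euclidean distance from $H$. Since $H\subset\Theta^\circ$, it is also comparable to $\delta$. Step 1 therefore applies with $g_+$ in place of $\delta$.

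The remainder in the linear expansion of $\sqrt n\,g(\hat\theta_n)$ about $\theta$ has expected modulus $O((\log n)^{-\gamma})$. To see this, split according to whether $|\hat\theta_n-\theta|\le n^{-1/4}$. By (3), uniformly on $H$,
$$\mathbb E_\theta\tau_j=\mathbb E\psi\big((2^jg(\theta)+s(\theta)G)_+\big)+O(j^{-\gamma}),$$
where $G$ is standard normal. The first term is non-increasing in $j$. Thus (b) holds for every integer $q>1/\gamma$. ∎

*Remark.* Case (i) has a nonparametric version. Let the observations have an arbitrary distribution on a bounded subset of $\mathbb R^d$. Let the null hypothesis say that their mean lies in a given closed set that is definable or convex, and let $\delta$ be the Euclidean distance from the mean to that set. Replace $\sqrt{\hat\theta_n}$ by the sample mean, both above and in step 2 of the proof of Theorem 3.3. Then (3) applies directly, and convex sets have $L\le2$. This gives valid, totally monotone p-values with $N=O(\delta^{-2})$.

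The next theorem adds efficiency while keeping the order of the sample size.

**Theorem 3.5 (Efficiency).** *Let $(R,g)$ be a $\gamma$-smooth chart of $H$ with $\gamma>1$, and let $(Q_n)$ be valid and monotone. Then there are valid, monotone p-values $(P_n)$ that are efficient on the chart and satisfy*
$$N^P(\theta;t,\pi)\le\max\big\{n_0,\ 2N^Q(\theta;t/2,(1+\pi)/2)\big\},\qquad\theta\in K, \tag{6}$$
*where $n_0$ does not depend on $\theta$.*

*Proof.* 1.) *The first stage.* Put $Q_n'=\min(1,2Q_n,2U)$, with $U$ independent and uniform. This sequence is valid and monotone. Its distribution function satisfies $F_n'(t,\theta)\ge\max\{t/2,F_n^Q(t/2,\theta)\}$.

Choose Lipschitz functions $0\le\chi_1\le\chi_2\le\dots\le1$ with compact support in $R$, such that every compact subset of $R$ lies in some $\{\chi_l=1\}$. Let
$$P_n^W=1-\Phi\big(\sqrt n\,g(\hat\theta_n)/s(\hat\theta_n)\big)$$
be the Wald p-value, set to one if $\hat\theta_n\notin R$. Let $\tilde P_{n,l}$ equal $P_n^W$ with probability $\chi_l(\hat\theta_n)$, and $Q_n'$ otherwise.

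Put $\Pi_n(t,\theta)=\Phi(\Phi^{-1}(t)+\sqrt n\,g(\theta)/s(\theta))$ on $R$. On $K$ define
$$G_{n,l}=(1-\chi_l)F_n'+\chi_l\max(\Pi_n,F_n'),$$
where the second term is zero outside $R$. This is at least $F_n'$, and it is non-decreasing in both $n$ and $l$.

Fix $1<\gamma'<\gamma$, and write $\epsilon=(\log n)^{-\gamma'}$, $w=(\log n)^{-\gamma}$ and $\ell=\log\log n$. We claim that, for fixed $l$ and all large $n$, the pair $\tilde P_{n,l},G_{n,l}$ satisfies (4) with error $\epsilon$.

Replacing $\chi_l(\hat\theta_n)$ by $\chi_l(\theta)$ changes probabilities by $O(n^{-1/2})$. It suffices to prove the following estimates, uniformly for $\theta\in\operatorname{supp}\chi_l$ and $\epsilon\le t\le1-\epsilon^2$:
$$\mathbb P_\theta(P_n^W\le t)=\Pi_n(t,\theta)+o(\epsilon), \tag{7}$$
$$F_n'(t,\theta)\le\Pi_n(t,\theta)+o(\epsilon)\quad\text{if }\theta\in K. \tag{8}$$
Indeed, for $t>1-\epsilon^2$ the condition on $H$ is trivial. On $K$, both estimates extend to such $t$ by monotonicity in $t$, because $\Pi_n\ge t$ there. In the stated range, $|\Phi^{-1}(t)|\le\ell$ for large $n$.

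2.) *Proof of (7).* By Hoeffding's inequality, $\sqrt n|\hat\theta_n-\theta|\le\ell$ with probability $1-o(\epsilon)$. On this event,
$$\sqrt n\,g(\hat\theta_n)=\sqrt n\,g(\theta)+s(\theta)T+O(\ell w),\qquad s(\hat\theta_n)=s(\theta)+O(w),$$
where $T=\sum_{m\le n}\dot g_{X_m}(\theta)/(s(\theta)\sqrt n)$. The Berry–Esseen theorem for $T$ gives (7), since $\ell w=o(\epsilon)$.

3.) *Proof of (8).* Put $u=\sqrt n\,g(\theta)/s(\theta)>0$. If $u\ge2\ell$, then $\Pi_n\ge\Phi(\ell)=1-o(\epsilon)$. Otherwise put $u'=u+\ell^2w$, and define a probability vector by
$$\eta_i\propto\theta_i\exp\big\{-u'\dot g_i(\theta)/(s(\theta)\sqrt n)\big\}.$$
Taylor expansion gives $\sqrt n\,g(\eta)=s(\theta)(u-u')+O(\ell w)<0$ for large $n$. So $\eta\in H$.

The likelihood ratio of $\theta$ to $\eta$ is increasing in $T$. By the Berry–Esseen theorem, the distribution function of $T$ is within $O(\ell^2/\sqrt n)$ of that of $\mathcal N(0,1)$ under $\theta$, and of $\mathcal N(-u',1)$ under $\eta$.

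Put $t'=t+n^{-1/3}$. The test that rejects for $T>-u'-\Phi^{-1}(t')$ has size at least $t$ at $\eta$. As $Q_n'$ is valid, the Neyman–Pearson lemma gives
$$F_n'(t,\theta)\le\Phi\big(u'+\Phi^{-1}(t')\big)+O(\ell^2/\sqrt n).$$
Now (8) follows from $u'-u=o(\epsilon)$ and $\Phi^{-1}(t')-\Phi^{-1}(t)=O(n^{-1/3}\epsilon^{-2})$.

4.) *The second stage.* Choose $1/\gamma'<\rho<1$ and put $n_j=\lceil\exp(j^\rho)\rceil$. Then $n_{j+1}/n_j\to1$, and $\epsilon_j=(\log n_j)^{-\gamma'}$ is summable. Start at a large index $j_0$, and let $l(j)$ increase to infinity so slowly that the claim holds for every pair $(n_j,l(j))$.

Apply Lemma 3.2 to $\tilde P_{n_j,l(j)}$. Put $P_n=P_j^*$ for $n_j\le n<n_{j+1}$, and $P_n=1$ for $n<n_{j_0}$. This sequence is valid and monotone.

For fixed $t$, its power is $G_{n_j,l(j)}+o(1)$, uniformly on $K$. Since $G_{n_j,l(j)}(t,\theta)\ge F^Q_{n_j}(t/2,\theta)$, this gives (6). Near any fixed point of $R$ we eventually have $\chi_{l(j)}=1$, so by (8) the power there is $\Pi_{n_j}+o(1)$. This gives (2). ∎

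**Corollary 3.6.** *For every closed definable $H$ there is one sequence of p-values that is valid, monotone and rate-optimal, and that is efficient at every point of $\Theta^\circ$ near which $H$ is one side of a $C^2$ hypersurface.*

*Proof.* Near each such point, the signed Euclidean distance to the boundary of $H$ is $C^2$ with nonzero gradient (Gilbarg and Trudinger, 2001, Lemma 14.16). The union of these neighbourhoods is a chart. Apply Theorem 3.5 to the p-values of Theorem 3.4(i). ∎

## 4 APPLICATION TO THE BINOMIAL AND TRINOMIAL MODELS

### 4.1 Sample size versus power

Let $T_n\sim\mathrm{Bin}(n,\theta)$ and $H:\theta\le\theta^*$, where $0<\theta^*<1$. Let $M_n(u,\theta)$ be the power of the UMP test of level $u$. By Ochieng et al. (2023), their two-stage p-value with tuning constant $c\in(0,1)$ has distribution function
$$t\,(1-M_n(c,\theta))+M_n(tc,\theta). \tag{9}$$

**Proposition 4.1.** *(a) Consider non-randomized tests based on $T_n$, of a fixed level $t<1$, whose power is non-decreasing in $n$ on $(\theta^*,1]$. None of these tests rejects when $T_n=n$.*

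*(b) Suppose that $tc$ is one of the numbers $\mathbb P_{\theta^*}(T_n\ge k)$ and that $c$ is not. Then (9) strictly decreases from $n$ to $n+1$ at every $\theta\in(\theta^*,1)$.*

*Proof.* (a) If some test rejects at $T_n=n$, then so do all later ones, by monotonicity at $\theta=1$. For these $n$, let $n-m_n$ be the largest accepted count, so that $m_n\ge1$. As $\theta\uparrow1$, the acceptance probability is asymptotic to $\binom n{m_n}(1-\theta)^{m_n}$.

Since $\binom{n+1}m>\binom nm$ for $1\le m\le n$, monotonicity forces $m_{n+1}\ge m_n+1$. The accepted counts are therefore bounded. Hence the size at $\theta^*$ tends to one, a contradiction.

(b) Condition the UMP test for $n$ observations on $T_{n+1}$. At level $tc$, the result randomizes at only one count and has the Neyman–Pearson form. Hence $M_{n+1}(tc,\theta)=M_n(tc,\theta)$, which is the phenomenon of Finner and Strassburger (2001b). At level $c$, the result randomizes at two counts and is not most powerful. Hence $M_{n+1}(c,\theta)>M_n(c,\theta)$. ∎

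For example, (b) applies to $\theta^*=1/4$, $c=1/2$, $t=1/32$ and $n=3$.

### 4.2 Hypotheses for which monotonicity has a price

Let $d=3$, and use the coordinates $x=\theta_1-1/3$ and $y=\theta_2-\theta_1$. The hypothesis $y\le f(x)$ compares two cell probabilities with a variable margin. We say that a closed set $H$ *has margin $f$* if it agrees with $\{y\le f(x)\}$ on the disc $x^2+y^2\le1/400$.

Fix a level $t$, and regard $\beta_n=F_n(t,\cdot)$ as a polynomial in $\zeta=(x,y)$. For complex $\zeta$ with $|\operatorname{Re}\zeta|\le1/20$,
$$|\beta_n(\zeta)|\le(|\theta_1|+|\theta_2|+|\theta_3|)^n\le\exp(Cn|\operatorname{Im}\zeta|^2), \tag{10}$$
where $C$ is absolute. This follows from $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ for $\operatorname{Re}z>0$. By Cauchy's estimates, the first and second derivatives of $\beta_n$ are $O(\sqrt n)$ and $O(n)$, respectively, on the real disc of radius $1/40$.

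**Theorem 4.2 (Sharpness).** *(a) There are a Lipschitz function $f$ and a constant $\epsilon>0$ with the following property. If $H$ has margin $f$, then every valid monotone sequence satisfies, for all $0<t<\pi<1$,*
$$\limsup_{\delta(\theta)\downarrow0}\frac{\delta(\theta)^2N(\theta;t,\pi)}{\log\log(1/\delta(\theta))}\ge\epsilon.$$

*(b) There is a 1-smooth function $f$ with the following property. If $H$ has margin $f$, then no monotone sequence is efficient on the chart $g=y-f(x)$ of the open disc, even at a single level.*

In both proofs we find a boundary point at which the increments of $\beta_n$ have infinite sum. This is impossible, because $\beta_n$ is non-decreasing there and bounded by one.

*Proof of (a).* 1.) *The margin.* Put
$$\mathcal C=\Big\{\sum_{k\ge1}a_k8^{-k}:a_k\in\{0,1\}\Big\},\qquad\Gamma=\{(u+2v,\,v)/100:u,v\in\mathcal C\}.$$
Suppose the digits of two pairs $(u,v)$ first differ in place $k$. Then the values of $u+2v$ differ by at least $\frac47 8^{-k}$, and those of $v$ by at most $\frac87 8^{-k}$. So $\Gamma$ lies on the graph of a 2-Lipschitz function $f$.

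The set $\Gamma$ is the union of $4^k$ *pieces of generation $k$*. Each has the form $\zeta_0+r\Gamma$, with $r=8^{-k}$ and $\zeta_0\in\Gamma$.

2.) *Propagation of smallness.* The set $\mathcal C$ has positive Hausdorff dimension, hence positive logarithmic capacity. Its harmonic measure in $\{|z|<4\}\setminus\mathcal C$ is therefore at least some $\lambda\in(0,1)$ at both points $-2$ and $1$.

The two-constants theorem (Ransford, 1995, Section 4.3) now says the following. A polynomial bounded in modulus by $M$ on the disc, and by $m\le M$ on $\mathcal C$, is bounded by $m^\lambda M^{1-\lambda}$ at these two points. Applying this in each variable of a polynomial $\Psi$ gives
$$|\Psi(-2,1)|\le\Big(\max_{\mathcal C\times\mathcal C}|\Psi|\Big)^{\lambda^2}\Big(\max_{|u|,|v|\le4}|\Psi|\Big)^{1-\lambda^2}. \tag{11}$$

3.) *One increment.* Suppose that the upper limit is less than $\epsilon$. Take any piece $\zeta_0+r\Gamma$ of a large generation $k$. The alternative $\zeta_1=\zeta_0+(0,r/100)$ has $\delta(\zeta_1)\asymp r$, with absolute constants. Hence
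$$\beta_{n_k'}(\zeta_1)\ge\pi\quad\text{for }n_k'=\lceil C_1\epsilon r^{-2}\log k\rceil,$$
where $C_1$ is absolute. By validity and (1),
$$\beta_{n_k}(\zeta_1)\le(t+\pi)/2\quad\text{for }n_k=\lfloor c_1r^{-2}\rfloor,$$
where $c_1>0$ depends only on $t$ and $\pi$.

For large $k$ we have $n_k\le n_k'$, so $D=\beta_{n_k'}-\beta_{n_k}$ is nonnegative on $\Gamma$. Apply (11) to
$$\Psi(u,v)=D\big(\zeta_0+r(u+2v,v)/100\big).$$
The left side is at least $(\pi-t)/2$. By (10), the second maximum is at most $2k^{C_2\epsilon}$, with $C_2$ absolute. Fix $\epsilon=\lambda^2/(4C_2)$. For large $k$, it follows that $D\ge2k^{-1/2}$ at some point of the piece.

That point lies in a piece of generation $k^+=k+\lceil\log k\rceil$, whose diameter is at most $rk^{-2}$. The Lipschitz constant of $D$ is $O(r^{-1}\sqrt{\log k})$. Hence $D\ge k^{-1/2}$ on the whole smaller piece.

4.) *Iteration.* For large $k$ we have $n_{k^+}\ge n_k'$. Repeating step 3 gives nested pieces of generations $k_i=O(i\log i)$. At their common point, $\beta_n$ gains at least $k_i^{-1/2}$ on each of a sequence of non-overlapping ranges of $n$. These gains have infinite sum. ∎

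*Proof of (b).* 1.) *The margin.* Put
$$m_k=\lceil\log(k+10)\rceil,\qquad r_0=\frac1{100},\qquad r_{k+1}=\frac{r_k}{2m_k+3},\qquad e_k=r_{k+1}\omega_1(r_{k+1}).$$
Start with the cell $[0,r_0]$. Divide every cell $I$ of generation $k$ into $2m_k+3$ equal intervals. The second, fourth and subsequent even-numbered intervals are its children $I_0,\dots,I_{m_k}$.

Let $b_I$ vanish outside $I$ and on the children with even index, and let it equal $e_k$ on the children with odd index. On the remaining intervals, join these values by rescaled copies of one smooth monotone step that is flat at both ends. Put $f=\sum_Ib_I$.

The derivatives of the steps have disjoint supports, up to endpoints. A step of length $r$ has a derivative of size $O(\omega_1(r))$, with Lipschitz constant $O(\omega_1(r)/r)$. Since $\omega_1$ increases and $\omega_1(r)/r$ decreases, each of these derivatives has modulus of continuity $O(\omega_1)$, uniformly. A difference $f'(x)-f'(x')$ involves at most two of them. Thus $f$ is 1-smooth.

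Let $\Gamma$ be the compact part of the graph above the points that belong to cells of all generations.

2.) *A uniform slope.* Suppose that a monotone sequence is efficient at level $t$, and put $D_n=\beta_{4n}-\beta_n$. The second derivatives of $\beta_n$ are $O(n)$, so (2) may be differentiated in the $y$-direction at zero. For $\zeta\in\Gamma$ this gives
$$n^{-1/2}\partial_yD_n(\zeta)\longrightarrow\Phi'(\Phi^{-1}(t))/s(\zeta)\ge2c_0,$$
with a constant $c_0>0$.

The closed sets $\{\zeta\in\Gamma:\partial_yD_n(\zeta)\ge c_0\sqrt n\text{ for all }n\ge m\}$ therefore cover $\Gamma$. By Baire's theorem, one of them contains all of $\Gamma$ above some cell. We work inside that cell.

3.) *One increment.* Let $I$ be a cell of a large generation $k$. Let $y_I$ be the constant value on $I$ of the sum of all earlier bumps. Put $n_k=\lfloor(c_1/r_k)^2\rfloor$ and $D=D_{n_k}$. If the constant $c_1$ is small enough, the bound on second derivatives gives
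$$\partial_yD\ge c_0\sqrt{n_k}/2\quad\text{on }I\times[y_I,y_I+2e_k].$$
Put $\eta_k=c_0\sqrt{n_k}\,e_k/8$. Since $\log(1/r_k)=O(k\log\log k)$, there is a $c_2>0$ with
$$\eta_k\ge\frac{c_2}{k\log k\,\log\log k}. \tag{12}$$
We claim that $D\ge\eta_k$ on all of $\Gamma$ above some child of $I$.

Otherwise, every child $I_i$ contains an $x_i$ with $0\le D(x_i,f(x_i))<\eta_k$. Put $y^*=y_I+e_k/2$. Because $\sum_{l>k}e_l\le e_k/4$, we have $f(x_i)\le y^*-e_k/4$ for even $i$, and $f(x_i)\ge y^*+e_k/2$ for odd $i$. The slope bound gives
$$D(x_i,y^*)\ge\eta_k\ \text{ for even }i,\qquad D(x_i,y^*)<0\ \text{ for odd }i.$$
So the polynomial $D(\cdot,y^*)$ has at least $m_k$ zeros within distance $r_k$ of $x_0$. By (10), it is bounded by a constant on the complex disc of radius $10r_k$ about $x_0$. Jensen's formula gives
$$|D(x_0,y^*)|=O(10^{-m_k})=O(k^{-2}),$$
which contradicts (12). This proves the claim.

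4.) *Iteration.* Choose such a child in every large generation. We have $4n_k\le n_{k+1}$, and $\sum_k\eta_k=\infty$ by (12). At the point of $\Gamma$ above the intersection of the chosen cells, the increments of $\beta_n$ have infinite sum. ∎

Monotonicity also has a cost for a very simple hypothesis.

**Example 4.3 (Two simultaneous inequalities).** Let $d=3$ and $H=\{\theta_1\le1/3,\ \theta_2\le1/3\}$. Every valid, monotone, rate-optimal sequence is asymptotically conservative at the corner $\theta^\circ$. That is, $\lim_n\beta_n(\theta^\circ)<t$.

Suppose instead that the limit is $t$. By (10) and Montel's theorem, the functions $\beta_n(\theta^\circ+(v_1,v_2,-v_1-v_2)/\sqrt n)$ have an entire subsequential limit $B(v_1,v_2)$. Validity gives $B\le t$ on the negative quadrant. Outside it, monotonicity gives $B\ge\beta_m(\theta^\circ)$ for every $m$, so $B\ge t$.

Now we argue as in Lehmann (1952). If $B\not\equiv t$, write $B-t=v_2^k\,b(v_1,v_2)$ with $b(\cdot,0)\not\equiv0$. The signs near the half-axis $v_1<0$ force $k$ to be odd. The signs near the half-axis $v_1>0$ force $k$ to be even. Hence $B\equiv t$, which contradicts rate-optimality.

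## 5 SAMPLE SIZE PLANNING FOR MULTIPLE TESTS

Consider $k$ independent strata, each with its own null hypothesis and sample size $n_i$. The power of a stepwise or adaptive procedure also depends on the p-values of the true hypotheses. Total monotonicity is therefore the relevant property here.

**Corollary 5.1.** *Use totally monotone p-values in every stratum, with independent randomization. Suppose that the rejection set of a multiple test can only grow when p-values are lowered. Then the probability of rejecting any given hypothesis is non-decreasing in each of $n_1,\dots,n_k$, under every parameter configuration.*

*Proof.* Realize the $k$ p-values as quantile transforms of independent uniform variables. Increasing one sample size can only lower the corresponding p-value, and it leaves the others unchanged. ∎

This covers the Holm and Benjamini–Hochberg procedures. It also covers the Bonferroni plug-in procedure with the estimator of Schweder and Spjøtvoll (1982). By Theorem 3.4, the p-values can be chosen valid and rate-optimal whenever the hypotheses are closed and definable.

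## 6 DISCUSSION

For definable hypotheses on finitely many categories, exact validity, monotone power and the optimal order of the sample size can be had together. No first-order power is lost at interior, one-sided $C^2$ boundary points. The construction needs no UMP test and no monotone likelihood ratio, and it avoids the iterated logarithm of sequential testing.

Theorem 4.2 shows that no general method can make tests monotone at constant cost. Its margins are artificial, and their purpose is to show that the geometry of the null hypothesis must enter.

Our results concern what is attainable. The constants in Lemma 3.1 are large, the convergence in Theorem 3.5 is slow, and power stays constant between certain sample sizes. The efficient p-values of Corollary 3.6 are shown to be monotone only under the alternative, so Corollary 5.1 does not cover them. We leave open a purely geometric form of condition (b) in Theorem 3.3, and the best constant for hypotheses with corners.
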